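\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{proposition}{\textit{Proposition}}
\newtheorem{algorithm}{\textit{Algorithm}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A One-Inequality Proof of Correct Support Selection for Greedy Sparse Recovery in Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Li and Meng proved that, under a condition on the dynamic range
of a sparse signal, their greedy algorithm AMOP selects no wrong
coordinate from noisy data unless it has selected all the correct
ones. Their proof, like the later analyses from which the result can
be recovered, studies the orthogonal projection defined by the
selected columns. We give a proof with no projection, no matrix
inverse and no auxiliary lemma. The restricted isometry property is
applied once, to the original matrix. The unknown least squares error
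then appears on both sides of a Cauchy--Schwarz inequality and
cancels. The theorem is obtained in full, without normalizing the
columns and under any rule for breaking ties. The same inequality
covers inexact least squares.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} recovery asks for a vector $x$ with few
nonzero entries, given measurements $y=\Phi x+n$ corrupted by noise
$n$. Greedy methods look for the support of $x$ among the columns of
$\Phi$ that correlate best with the current residual. Orthogonal
Matching Pursuit (OMP) takes one column at a time \cite{tropp}, while
ROMP \cite{romp} and CoSaMP \cite{cosamp} take several. In the
Adaptive Orthogonal Matching Pursuit (AMOP) of Zhang, Li and Meng
\cite{zlm}, the data decide how many are taken.

The main theorem of \cite{zlm}, Proposition 1 there, rests on a
ranking property: \emph{every} correct coordinate still missing
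correlates better with the residual than every wrong one. The proof in
\cite{zlm} inserts the explicit least squares solution into the
residual and splits the result into three terms. It bounds these
through an inverse Gram matrix and off-diagonal Gram blocks, first for
wrong coordinates and then for correct ones.

The shortest route we know in the later literature has three stages.
First, the correlations are rewritten in terms of $P^\perp\Phi$, where
$P^\perp$ projects onto the orthogonal complement of the selected
columns. Second, $P^\perp\Phi$ is shown to inherit the restricted
isometry property (RIP). This is Lemma 3.2 of Davenport and Wakin
\cite{dw} or, with a better constant, Lemma 5 of Cai and Wang
\cite{cw}; see also \cite[Lemma 4]{wen}. Third, the inherited RIP is
used to compare correlations with entries of $x$
\cite[Lemma 3.3]{dw}, and the projected noise is added. There are also
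short arguments that use $\Phi$ itself \cite{maleh,hv}. However, they
bound only the \emph{largest} correct correlation from below, as does
the sharp analysis of OMP in \cite{wen}, and so they do not give the
ranking property.

This paper removes the first two stages. We carry out the third for
$\Phi$ itself and keep one extra term, which pays for the whole least
squares step. Section II describes the idea and the algorithm. Section
III contains the theorem and its complete proof. Section IV treats
inexact least squares, and Section V concludes.

\section{Description of the Approach}

\subsection{Motivation}

Let $\hat x$ be the current estimate and $\cS$ the selected set. The
correlation vector $u=\Phi^H(y-\Phi\hat x)$ approximates the error
$z=x-\hat x$, with a discrepancy that grows with $\|z\|_2$. This is
the proxy principle of \cite{romp,cosamp}. Outside $\cS$ we have
$z=x$, which is what the ranking property needs. The obstacle is the
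unknown part $z_{\cS}$. But $u$ vanishes on $\cS$, so $-z_{\cS}$ is
itself a part of the discrepancy $u-z$.

This use of the normal equations is known from Foucart's analysis of
Hard Thresholding Pursuit \cite{foucart}, where it yields a separate
estimate of the least squares error. Treating a correct and a wrong
index set together by Cauchy--Schwarz also occurs there. Our
contribution is to put $\cS$ into that same inequality as a third set.
Then $z_{\cS}$ cancels and never has to be computed or estimated.

\subsection{The Algorithm}

Scalars may be real or complex. For an index set $W$, we write $v_W$
for the restriction of a vector and $\Phi_W$ for the corresponding
column submatrix.

\begin{algorithm}[AMOP with arbitrary selection size]\label{alg}
\mbox{}
\begin{enumerate}
\item Start from $\cS=\emptyset$ and $\hat x=0$.
\item Form $u=\Phi^H(y-\Phi\hat x)$.
\item List the indices $l$ by decreasing $|u_l|$, breaking ties in any
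way. Choose $k\ge1$ and add the first $k$ indices to $\cS$.
\item Let $\hat x$ minimize $\|y-\Phi\hat x\|_2$ among vectors
supported in $\cS$.
\item Stop, or return to step 2.
\end{enumerate}
\end{algorithm}

AMOP chooses $k$ from the first large relative drop in the sorted
list, subject to a cap, and stops when the relative residual is small.
Neither rule matters below. We use only that, in step 2,
\begin{equation}\label{normal}
\operatorname{supp}(\hat x)\subseteq\cS,\qquad u_{\cS}=0 .
\end{equation}
The second relation is the system of normal equations for step 4.

\section{Theoretical Analysis}

\subsection{Selecting the Correct Support}

Let $x\ne0$ have support $\cS^0$ with $|\cS^0|\le s$, and let
\[
y=\Phi x+n,\qquad \|n\|_2\le\epsilon .
\]
The restricted isometry constant $\delta_K$ \cite{ct} is the least
$\delta\ge0$ such that the eigenvalues of $\Phi_W^H\Phi_W$ lie in
$[1-\delta,1+\delta]$ whenever $|W|\le K$. Thus, for such $W$,
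\begin{equation}\label{rip}
\|\Phi_W^H\Phi_W-I\|_2\le\delta_K,\qquad
\|\Phi_W^H\|_2\le\sqrt{1+\delta_K}.
\end{equation}

\begin{proposition}[Zhang, Li and Meng]\label{main}
Let $K=2s$ and $\delta=\delta_K<1$. Suppose that
\begin{equation}\label{hyp}
\min_{l\in\cS^0}|x_l|\ge
2\Big(\epsilon+\frac{\delta}{1-\delta}\sqrt{\frac K2}\,
\max_{l\in\cS^0}|x_l|\Big).
\end{equation}
Then every iteration of Algorithm \ref{alg} that begins with
$\cS\subseteq\cS^0$ has
\begin{equation}\label{rank}
|u_i|>|u_j|\quad\text{for all }
i\in\cS^0\setminus\cS,\ j\notin\cS^0 .
\end{equation}
Consequently, at every moment of the run, either $\cS\subseteq\cS^0$
or all of $\cS^0$ has been selected.
\end{proposition}

\begin{IEEEproof}
Fix $i$ and $j$ as in \eqref{rank}. Condition \eqref{hyp} forces
$2\delta/(1-\delta)\le1$, that is, $\delta\le1/3$. Since
$\|x\|_2\le\sqrt s\max_l|x_l|$, it follows that
\begin{equation}\label{margin}
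\sqrt3\,\big(\delta\|x\|_2+\sqrt{1+\delta}\,\epsilon\big)
\le2\big(\delta\|x\|_2+\epsilon\big)\le|x_i| .
\end{equation}
The first inequality is strict unless $\delta=\epsilon=0$, and in that
case the second is strict.

Put $z=x-\hat x$ and $W=\cS^0\cup\{j\}$, so that $|W|\le s+1\le K$.
The vector $z$ is supported in $\cS^0$ and equals $x$ outside $\cS$.
Hence $\|z\|_2\le\|z_{\cS}\|_2+\|x\|_2$ and
\[
(u-z)_W=(\Phi_W^H\Phi_W-I)z_W+\Phi_W^Hn .
\]
By \eqref{normal}, the restrictions of $u-z$ to the disjoint subsets
$\{i\}$, $\{j\}$, $\cS$ of $W$ are $u_i-x_i$, $u_j$, $-z_{\cS}$.
Cauchy--Schwarz and \eqref{rip} therefore give
\begin{multline}\label{key}
|u_i-x_i|+|u_j|+\|z_{\cS}\|_2\le\sqrt3\,\|(u-z)_W\|_2\\
\le\sqrt3\,\big(\delta\|z_{\cS}\|_2+\delta\|x\|_2
+\sqrt{1+\delta}\,\epsilon\big).
\end{multline}
As $\sqrt3\,\delta\le1$, we may drop the term in $\|z_{\cS}\|_2$ from
both sides. By \eqref{margin}, this leaves $|u_i-x_i|+|u_j|<|x_i|$.
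Thus $|u_j|<|x_i|-|u_i-x_i|\le|u_i|$, which is \eqref{rank}.

Finally, consider the first iteration, if any, that selects some
$j\notin\cS^0$. It begins with $\cS\subseteq\cS^0$. By \eqref{rank},
every missing index of $\cS^0$ precedes $j$ in the list and is
selected with it. No index is ever removed, so $\cS^0\subseteq\cS$
from then on.
\end{IEEEproof}

\subsection{Scope of the Result}

Condition \eqref{hyp} is exactly that of \cite{zlm}, equality
included. The proof given there uses columns of unit norm and reaches
\eqref{rank} with $\ge$ in place of $>$. The proof above needs no
normalization, and its strict inequality makes ties harmless.

The exception in the conclusion, which is also in \cite{zlm}, must
include the iteration that completes the support. For example, take
$\Phi=I_3$, $x=(1,0,0)^T$, $n=(0,\frac12,0)^T$ and
$\epsilon=\frac12$. Then \eqref{hyp} holds, and the relative drops in
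$|u|=(1,\frac12,0)^T$ are $\frac12$ and $1$. A drop threshold of
$\frac34$ selects $\{1,2\}$ at once.

The third term in \eqref{key} has a small price. With the lemma of
\cite{cw} on $P^\perp\Phi$, two terms would do, and $\sqrt3$ would
become $\sqrt2$. The factor $2$ in \eqref{hyp} is large enough that
Proposition \ref{main} does not need this refinement.

\section{Practical Consideration: Inexact Least Squares}

An iterative or finite-precision solver does not return an exact
orthogonal projection. Since \eqref{key} does not refer to one, it
still applies. This section is not needed for Proposition \ref{main}.
Write $\mu=\min_{l\in\cS^0}|x_l|$.

\begin{proposition}\label{inexact}
Suppose that step 4 returns any $\hat x$ supported in $\cS$ with
$\|\Phi_{\cS}^H(y-\Phi\hat x)\|_2\le\tau$. The conclusions of
Proposition \ref{main} hold whenever
\begin{equation}\label{weak}
\mu>\sqrt3\,\big(\delta_{s+1}\|x\|_2
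+\sqrt{1+\delta_{s+1}}\,\epsilon\big)+\tau .
\end{equation}
In particular, they hold under the hypotheses of Proposition
\ref{main} if $\tau\le\mu/10$.
\end{proposition}

\begin{IEEEproof}
Take $\delta=\delta_{s+1}$, which is allowed because $|W|\le s+1$.
Since $\mu\le\|x\|_2$, condition \eqref{weak} gives
$\sqrt3\,\delta<1$. The restriction of $u-z$ to $\cS$ now has norm at
least $\|z_{\cS}\|_2-\tau$, so \eqref{key} holds with $\tau$
subtracted on the left. The same cancellation and \eqref{weak} give
$|u_i-x_i|+|u_j|<|x_i|$, and the proof ends as before.

For the last assertion, scale so that $\mu=1$ and let
$\delta=\delta_K\ge\delta_{s+1}$. We have $\|x\|_2\ge1$ and
$\delta/(1-\delta)\ge\delta+\delta^2$, so \eqref{hyp} gives
$\epsilon+\delta\|x\|_2\le\frac12-\delta^2$. In particular
$\epsilon\le\frac12$, whence
$\sqrt{1+\delta}\,\epsilon\le\epsilon+\delta/4$. Therefore
\[
\delta\|x\|_2+\sqrt{1+\delta}\,\epsilon
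\le\frac12+\frac\delta4-\delta^2\le\frac{33}{64}.
\]
Since $33\sqrt3/64<9/10$, condition \eqref{weak} follows.
\end{IEEEproof}

\section{Conclusion}

The support guarantee for AMOP follows from the normal equations, the
definition of the restricted isometry constant and the single
inequality \eqref{key}. No property of projected matrices is needed,
because the error on the selected coordinates cancels. The argument is
the same at every iteration and for every number of selected
coordinates, and it tolerates an approximate least squares step.

\end{document}
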